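# OPTIMAL COMPETITIVE RATIOS FOR CERTIFYING BINARY-SCORE LEADERBOARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every leaderboard has an item requirement: the fewest items from which a valid procedure, even one designed for that leaderboard, can certify its ranking. We determine, up to absolute constants, how close a single procedure can come to this requirement on all leaderboards at once. For $M$ models with binary scores on shared i.i.d. items, arbitrary dependence between models and error level $\delta\le 1/4$, the best possible ratio has order

$$\kappa=\sqrt{\log(M/\delta)/\log(1/\delta)}.$$

Sorting on half of the items and running uncorrected McNemar tests on the other half attains it, for the complete ranking and for every prefix. No procedure improves the order, even one told the true ranking. For arbitrary sets of comparisons the best ratio has order $\kappa^2$. Under item-response models with bounded odds ratios between neighbours, the ratio for the complete ranking is constant. The main tool converts the samples on which McNemar's test fails into item laws that a much smaller sample cannot reject.

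## 1 INTRODUCTION

Certifying a leaderboard takes many items, and an evaluator would like to know how many of them a better method could save. Anonymous (2026) made this a question about a ratio. They divide the items their certificate uses by a lower bound on the items any procedure needs for the same leaderboard, and they measure 1.61 to 1.81 on eighteen configurations.

Their measurement leaves the general question open. Is there one certificate that stays within a constant factor of the requirement of every leaderboard? A union bound over the pairs stays within a factor of order $\log M$ at fixed $\delta$. Improving on it calls for a lower bound that charges for multiplicity under whatever dependence the shared items create.

**What this paper does.** We show that the answer is no, and that the best factor at fixed $\delta$ has order $\sqrt{\log M}$ (Theorem 1).

The positive half rests on a new instance-specific lower bound (Theorem 4). Suppose uncorrected McNemar tests fail too often on $n$ items, and condition the sample on their failure. The conditioned items are no longer independent. A block of about $n/\kappa$ of them, however, is close both to the true law and to a mixture of i.i.d. laws under which the ranking is false. So no procedure can certify from such a block.

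The negative half is a family of leaderboards that share one ranking (Theorem 7). Each is cheap to certify by a goodness-of-fit test built for it, but no test serves them all. The family also shows that proving a ranking can be cheaper than finding it by sorting.

**Contributions.** All results assume binary scores, shared i.i.d. items and $\delta\le1/4$.

- A lower bound on the item requirement that is within $61\kappa$ of the truth for every law (§3).
- A guarantee that one certificate is within $122\kappa$ of the requirement of every ranking and every prefix, and a sequential version that pays an additional iterated logarithm (§4).
- A proof that the order $\kappa$ cannot be improved, even when the ranking is supplied (§5).
- The ratio $\kappa^2$ for arbitrary sets of comparisons, and examples where the ranking certificate and the mixture bound of Anonymous (2026) each lose $\kappa^2$ (§6.1).
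- A constant ratio for item-response models with bounded odds ratios (§6.2).

## 2 What a certificate competes against

Throughout, $M\ge2$, $0<\delta\le1/4$, $K=M(M-1)/2$, and

$$\lambda=\log(1/\delta),\qquad \kappa^2=1+(\log M)/\lambda .$$

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Items, pairs and claims

An item is a score vector $Y\in\{0,1\}^M$, and items are drawn independently from a law $P$. For an ordered pair $e=(a,b)$ of models, put

$$D_e=Y_a-Y_b,\qquad \Delta_e=\mathbb E D_e,\qquad s_e=P(D_e\ne0).$$

We call $\Delta_e$ the gap. On a sample, $S_e$ is the sum of the $D_e$ and $N_e$ is the number of items with $D_e\neq0$.

The pair *passes at level $t$* if its exact one-sided p-value $\mathbb P\{\mathrm{Bin}(N_e,\frac12)\ge (N_e+S_e)/2\}$ is at most $t$ (McNemar, 1947). A pair with $\Delta_e\le0$ passes with probability at most $t$. By Hoeffding's inequality, a pair passes whenever

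$$S_e>\sqrt{2N_e\log(1/t)}. \tag{1}$$

A *claim* is a nonempty set $E$ of ordered pairs. It is *true* if all its gaps are positive, in which case $|E|\le K$. The *$k$-prefix* of an order consists of the pairs $(a,b)$ with $a$ among the first $k$ models and $b$ after $a$. The 1-prefix names the winner, and the $(M-1)$-prefix is the *complete ranking*.

### 2.2 The requirement of a leaderboard

A *certificate* gives, for each $n$, a possibly randomised rule that maps $n$ items to a set of ordered pairs. It must be valid: under every law, the output contains a pair with negative gap with probability at most $\delta$. It *proves* $E$ when its output contains $E$.

Let $\varphi$ be the probability that a certificate proves $E$, as a function of $\ell$ items, and write $Q^\ell\varphi$ for its mean under $Q$. Then

$$Q^\ell\varphi\le\delta\quad\text{whenever some } e\in E \text{ has gap at most } 0 \text{ under } Q. \tag{2}$$

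For a negative gap this is validity. For a zero gap, mix $Q$ with a vanishing mass on an item with $D_e=-1$ and use continuity.

For a true claim, the *item requirement* $n^*(P,E)$ is the least $n$ at which some certificate proves $E$ with probability at least $1-\delta$ under $P$. That certificate may be designed for $P$ and $E$, but it must be valid under every law. For the complete ranking we write $n^*(P)$. This is the quantity that the lower bounds of Anonymous (2026) address.

The *cost* $n_{\mathcal C}(P,E)$ of a given certificate $\mathcal C$ is the least $n$ such that $\mathcal C$ proves $E$ with probability at least $1-\delta$ at $n$ items and at every larger budget.

### 2.3 Three competitive ratios

Define

$$\rho=\inf_{\mathcal C}\ \sup_{P,E}\ \frac{n_{\mathcal C}(P,E)}{n^*(P,E)},$$

where $E$ is true under $P$. We write $\rho_{\rm order}$, $\rho_{\rm prefix}$ or $\rho_{\rm edge}$ according to whether $E$ ranges over complete rankings, prefixes or all claims.

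**Theorem 1 (Optimal competitive ratios).** *For all $M\ge2$ and $\delta\le1/4$,*

$$c\kappa\le\rho_{\rm order}\le\rho_{\rm prefix}\le122\,\kappa,\qquad c\kappa^2\le\rho_{\rm edge}\le C\kappa^2 .$$

The first chain follows from Theorems 5 and 7, and the second is Proposition 8(a).

## 3 A lower bound read from McNemar's failures

Write $\mathrm{kl}$ for binary relative entropy, and put $h(x)=\mathrm{kl}(\frac12\|x)=-\frac12\log(4x(1-x))$. For $\delta\le1/4$,

$$h(\delta)\ge\lambda/10, \tag{3}$$

because $4\delta^{4/5}(1-\delta)$ increases on that range and is below one at $\delta=1/4$.

### 3.1 One comparison

Suppose a pair has gap $y>0$ and disagreement rate $s$ under a law $\bar Q$. Following Anonymous (2026), its *tie tilt* $Q$ gives mass $s/2$ to each of $D_e=\pm1$ and keeps the conditional laws given $D_e$. If $\bar Q(D_e=-1)=0$, any conditional law on that event will do. With $p_\pm=(s\pm y)/2$, the inequality $\log x\le x-1$ gives

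$$\mathrm{KL}(\bar Q\|Q)=p_+\log\frac{2p_+}{s}+p_-\log\frac{2p_-}{s}\le \frac{y^2}{s}. \tag{4}$$

**Lemma 2 (One pair).** *Let $E$ be true under $P$ and let $e\in E$. Then $n^*(P,E)\ge \lambda s_e/(10\Delta_e^2)$. Moreover, for all $n$ and $z\ge0$,*

$$P^n\{S_e\le z\sqrt{N_e}\}\le\exp\Big(\frac{z^2}{8}-\frac{n\Delta_e^2}{16s_e}\Big).$$

Appendix A has the proof. These two bounds and a union bound give the ratio $\kappa^2$.

### 3.2 From failed samples to item laws

To do better, we let the law choose its own alternatives. Define the failure event

$$F_z=\{S_e\le z\sqrt{N_e}\ \text{ for some } e\in E\}.$$

**Proposition 3 (Failures become alternatives).** *Let $\varphi$ be a $[0,1]$-valued function of $\ell\ge1$ items that satisfies (2), with $P^\ell\varphi\ge1-\beta$ for some $\beta\in(0,1/2)$. Let $n\ge2\ell$, $z\ge0$ and $q=P^n(F_z)>0$. Then at least one of the following holds:*

$$\frac{\ell}{n}\log\frac1q\ \ge\ h(\beta), \tag{5}$$

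$$\frac{8\ell^2}{n^2}\log\frac{|E|}{q}+\frac{2\ell}{n}(z^2+1)\ \ge\ h(\delta). \tag{6}$$

The number of comparisons enters only in the term with $\ell^2/n^2$. This is the source of the square root in Theorem 1.

*Proof.* Draw $X_1,\dots,X_n$ from $P^n$ conditioned on $F_z$. Let $R$ be the first pair, in a fixed listing of $E$, with $S_e\le z\sqrt{N_e}$. Neither $F_z$ nor $R$ depends on the order of the items. The items are therefore exchangeable, and they remain so given $R$. Put $p=\mathbb E\varphi(X_1,\dots,X_\ell)$.

*Step 1: the information in the conditioning.* For $0\le i<n$, let

$$b_i=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_{i+1}\mid R,X_1,\dots,X_i)\,\big\|\,P\big)\ \ge 0 .$$

The law of $X_{i+2}$ given $(R,X_2,\dots,X_{i+1})$ is an average of its laws given $(R,X_1,\dots,X_{i+1})$. Convexity of relative entropy and exchangeability give $b_i\le b_{i+1}$. By the chain rule,

$$\sum_{i<n}b_i=\sum_e\mathbb P(R=e)\log\frac1{q\,\mathbb P(R=e)}\le \log\frac{|E|}q=:H .$$

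The same argument without $R$ gives a nondecreasing sequence with sum $\log(1/q)$. Its first $\ell$ terms sum to the divergence of $(X_1,\dots,X_\ell)$ from $P^\ell$. Data processing then gives

$$\mathrm{kl}(p\,\|\,P^\ell\varphi)\le\frac\ell n\log\frac1q. \tag{7}$$

*Step 2: a nearly independent block.* Let $t=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$. Monotonicity gives $b_{t\ell}\le H/(n-t\ell)\le2H/n$. By telescoping, some $j\in\{0,\ell,\dots,(t-1)\ell\}$ satisfies

$$b_{j+\ell}-b_j\le \frac{2H}{nt}\le\frac{8\ell H}{n^2}.$$

Put $W=(R,X_1,\dots,X_j)$, and let $\mu_W$ be the law of $(X_{j+1},\dots,X_{j+\ell})$ given $W$. All items after the $j$th have the same law $\bar Q_W$ given $W$. Hence, for every law $Q$,

$$\mathrm{KL}(\mu_W\|Q^\ell)=\mathrm{KL}(\mu_W\|\bar Q_W^\ell)+\ell\,\mathrm{KL}(\bar Q_W\|Q). \tag{8}$$

Take $Q=P$ and apply the chain rule to obtain

$$\mathbb E\,\mathrm{KL}(\mu_W\|\bar Q_W^\ell)=\sum_{i=j}^{j+\ell-1}(b_i-b_j)\le\frac{8\ell^2H}{n^2}. \tag{9}$$

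*Step 3: the block's law is nearly tied.* If the pair $R$ has positive gap under $\bar Q_W$, let $Q_W$ be its tie tilt. Otherwise let $Q_W=\bar Q_W$. In both cases (2) gives $Q_W^\ell\varphi\le\delta$.

Let $\psi(y,s)=\max(y,0)^2/s$, with $\psi(0,0)=0$. This function is convex and homogeneous of degree one on $\{|y|\le s\}$. Let $S'$ and $N'$ be the sum and the disagreement count of pair $R$ over items $j+1,\dots,n$. The gap and disagreement rate of $R$ under $\bar Q_W$ are $\mathbb E[(S',N')\mid W]/(n-j)$. By (4), Jensen's inequality and $j\le n/2$,

$$\mathbb E\,\mathrm{KL}(\bar Q_W\|Q_W)\le\frac2n\,\mathbb E\,\psi(S',N').$$

Now condition on the unordered sample, which fixes $R$, $S_R$ and $N_R$, and also on $N'=u\ge1$. Then $S'$ is the sum of $u$ draws without replacement from $N_R$ signs. Its variance is at most $u$, and its mean is

$$uS_R/N_R\le uz/\sqrt{N_R}\le z\sqrt u .$$

The conditional mean of $\max(S',0)^2$ is therefore at most $u+z^2u$. It follows that

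$$\mathbb E\,\mathrm{KL}(\bar Q_W\|Q_W)\le\frac{2(z^2+1)}n. \tag{10}$$

*Step 4: apply the test.* By exchangeability, $\mathbb E[\mu_W\varphi]=p$. Put $\delta'=\mathbb E[Q_W^\ell\varphi]\le\delta$. Use (8) with $Q=Q_W$, together with (9), (10) and data processing. This shows that $\mathrm{kl}(p\|\delta')$ is at most the left side of (6).

If $p\ge1/2$, then $\mathrm{kl}(p\|\delta')\ge h(\delta)$ and (6) holds. If $p<1/2$, the left side of (7) is at least $h(\beta)$ and (5) holds. □

### 3.3 The bound

Let $n_{\rm McN}(P,E)$ be the least budget from which all pairs of $E$ pass at level $\delta$ with probability at least $1-\delta$. For the empirical law of an item bank, it can be estimated by resampling.

**Theorem 4 (Requirement from replay).** *Let $E$ be true under $P$. If $n\ge60\kappa\, n^*(P,E)$, then $P^n(F_{\sqrt{2\lambda}})\le\delta/2$. Consequently*

$$\frac{n_{\rm McN}(P,E)}{61\kappa}\le n^*(P,E)\le n_{\rm McN}(P,E).$$

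*Proof.* Apply Proposition 3 with $\ell=n^*(P,E)$, $\beta=\delta$ and $z^2=2\lambda$, and suppose $q>\delta/2$. Since $\lambda\ge\log4$, we have $\log(1/q)\le3\lambda/2$. So the left side of (5) is at most $\lambda/40$. Also $\log(|E|/q)\le\log(M^2/\delta)\le2\kappa^2\lambda$. So the left side of (6) is at most

$$\frac{16\lambda}{3600}+\frac{4\lambda+2}{60}<0.096\,\lambda .$$

By (3) neither inequality can hold, which proves the first statement.

The lower bound on $n^*$ follows from (1) and rounding. For the upper bound, output $E$ when all its pairs pass and nothing otherwise. This is valid, because if $E$ contains an inverted pair, that fixed pair has to pass (Berger, 1982). □

## 4 One certificate for every leaderboard

### 4.1 A fixed budget

We use the proposal–validation certificate of Anonymous (2026), extended to output a prefix.

1. Split the items into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
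2. Order the models by their means on the first half.
3. Output the longest prefix of that order whose pairs all pass at level $\delta$ on the second half. If there is none, output nothing.

**Theorem 5 (Proposal–validation is $O(\kappa)$-competitive).** *This rule is a valid certificate. For every law $P$ and every prefix $E$ that is true under $P$, it proves $E$ with probability at least $1-\delta$ whenever $n\ge121\kappa\,n^*(P,E)$.*

*Proof.* Condition on the proposed order. Take its first model that has a strictly better model after it, and fix one such better model. Every prefix that contains an inversion contains this pair, which passes with probability at most $\delta$. This proves validity.

Each half has at least $60\kappa\,n^*(P,E)$ items. By Theorem 4, with probability at least $1-\delta$ the event $F_{\sqrt{2\lambda}}$ occurs on neither half. On the first half every $e\in E$ then has $S_e>0$, so $E$ is a prefix of the proposal. On the second half every $e\in E$ passes by (1). □

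Rounding up gives $\rho_{\rm prefix}\le122\kappa$. The original version tests only adjacent pairs, and these pass whenever all pairs do. With an even split it has the same guarantee for complete rankings.

### 4.2 When no budget is given

A *sequential certificate* chooses its number of items $\tau$ as a stopping time and obeys the same validity condition. Let $\tau^*(P)$ be the infimum of $\mathbb E_P\tau$ over sequential certificates that prove the complete ranking of $P$ with probability at least $1-\delta$. Clearly $\tau^*(P)\le n^*(P)$.

At stage $j=1,2,\dots$, run §4.1 on $2^{j+1}$ fresh items at level $\delta/(2j^2)$. Stop at the first stage that gives a complete ranking, and output that ranking.

**Theorem 6 (Sequential certificate).** *This rule is valid. Under every $P$ with distinct accuracies, it outputs the true ranking with probability at least $1-\delta$, and*

$$\mathbb E_P\tau\le C\,\tau^*(P)\Big(\kappa+\frac{\log\log(\tau^*(P)+3)}{\lambda}\Big).$$

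Appendix B gives the proof. An iterated logarithm is unavoidable already for two models (Farrell, 1964). The next section shows that the term $\kappa$ is unavoidable too.

## 5 Why no certificate comes closer

**Theorem 7 (Knowing the ranking does not help).** *Let $M\ge\max(512,1/\delta)$. There are an integer $n_1$ and a finite family $\mathcal P$ of laws, all with the same strict ranking, such that:*

*(a) every $P\in\mathcal P$ has $n^*(P)\le Cn_1/\kappa$;*

*(b) every certificate on $n_1$ items proves the ranking with probability below $1/2$ under some $P\in\mathcal P$;*

*(c) every sequential certificate that proves the ranking with probability at least $1-\delta$ throughout $\mathcal P$ has $\mathbb E_P\tau\ge n_1/4$ for some $P\in\mathcal P$;*

*(d) under some $P\in\mathcal P$, sorting the means of $n_1$ items gives the true ranking with probability at most $2\lfloor M/2\rfloor^{-1/288}$.*

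For smaller $M$ we have $\kappa^2\le5.5$, and every competitive ratio is at least one. Hence $\rho_{\rm order}\ge c\kappa$ for all $M$.

The proof is in Appendix C. Its family has $\lfloor M/2\rfloor$ close pairs, whose gaps are all driven by $d\asymp\log M$ coins with biases $\pm\varepsilon$. Checking a stated vector of biases takes order $(\sqrt{d\lambda}+\lambda)/\varepsilon^2$ items, and it verifies every close pair at once. The bias vectors that invert a pair include a random code. With fewer than about $d/\varepsilon^2$ items, a random codeword cannot be told from a typical vector.

Anonymous (2026) observe on real benchmarks that the sorted order is usually right well before it can be certified. Parts (a) and (d) show that this relation can reverse. At fixed $\delta$ and large $M$, a tailored certificate can prove a ranking that sorting still gets wrong with $c\sqrt{\log M}$ times as many items. Theorem 4 shows that the reversal is never larger in order.

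## 6 Where the ratio is larger, and where it is constant

### 6.1 Losing the square

Anonymous (2026) give two further certificates. The *uniform-budget certificate* outputs every pair that passes at $\delta/K$. The *ranking certificate* outputs the empirical order if all its pairs pass at $\delta/(M-1)$.

Their lower bound mixes the tie tilts $Q_e$ of adjacent pairs. Let $L(P)$ be its best value over the weights: the least $n$ with $\mathrm{TV}(P^n,\sum_e\pi_eQ_e^n)\ge1-2\delta$ for every probability vector $\pi$.

**Proposition 8 (Three factors of $\kappa^2$).** *For all $M\ge2$ and $\delta\le1/4$:*

*(a) $c\kappa^2\le\rho_{\rm edge}\le C\kappa^2$, and the uniform-budget certificate attains the upper bound;*

*(b) the worst-case ratio of the ranking certificate on complete rankings lies between $c\kappa^2$ and $C\kappa^2$;*

*(c) some law has $n^*(P)\ge c\kappa^2L(P)$.*

Bonferroni correction therefore has the optimal order when any comparison may be the one of interest. For rankings and prefixes its worst-case ratio is the square of the optimum.

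### 6.2 Item-response leaderboards

Number the models in their true order, assumed strict, and let $r$ index the pair $(r,r+1)$. Define $T(P)$ as the solution of

$$\sum_{r=1}^{M-1}\exp\big(-T\Delta_r^2/s_r\big)=\delta .$$

**Theorem 9 (Constant ratio under local independence).** *Suppose the scores are independent given a latent item trait $Z$. Suppose also that, for every $r$, $\mathbb P(D_r=1\mid Z)\le A\,\mathbb P(D_r=-1\mid Z)$ almost surely. Then the cost $n_{\rm PV}(P)$ of the certificate of §4.1 for the complete ranking satisfies*

$$\frac{T(P)}{10A}\le n^*(P)\le n_{\rm PV}(P)\le64\,T(P)+2 .$$

A Rasch model meets the assumptions when adjacent abilities differ by at most $\log A$, whatever the law of item difficulty. The alternative in the proof exchanges the two models' scores on some of their disagreements. Unlike the tie tilt, it leaves the other models unchanged. Appendix D proves both results of this section.

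## 7 Related work

**Certified leaderboards.** The setting, the tie tilt, the three basic certificates and the comparison with an instance's own requirement come from Anonymous (2026). They prove validity and lower bounds, and they measure the ratio. Khosravi & Huo (2026) give anytime-valid rank statements on shared items. Painsky (2026) builds confidence sets for the winner among dependent binomials and leaves dependence-sensitive lower bounds open. Theorem 4 gives such a bound for the related task of certifying a single winner.

**Tests without a multiplicity correction.** Testing each part of a fixed claim at the full level is the intersection–union method (Berger, 1982). Its classical optimality is within monotone tests (Laska & Meisner, 1989). Gutmann & Maymin (1987), Hung & Fithian (2019) and Sood (2025) show that unadjusted tests verify data-selected ranks in parametric models. Our question is how many items such tests lose against an unrestricted competitor.

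**Instance optimality.** Chen et al. (2017) study competitive ratios for ranking from noisy pairwise comparisons. Yao et al. (2026) treat instance optimality for best-arm identification with independent arms. Saad et al. (2023) adapt to the variances of paired differences, with bounds that carry a logarithm of the number of arms.

**Testing against learning.** Identity testing can save a square root of the dimension over learning (Valiant & Valiant, 2017), and Theorem 7 uses the test of Diakonikolas et al. (2018). The closest general work is Bun et al. (2026), who bound the cost of identity testing at a fixed distance against a class of Boolean functions and relate it to learning. Here each comparison has its own gap and variance, and the ratio is sharp in both $M$ and $\delta$.

**Ideas used in the proofs.** The near-independence of a conditioned sample goes back to Csiszár (1984). Revealing coordinates to remove dependence is the device of Raghavendra & Tan (2012), used for de Finetti theorems by Brandão & Harrow (2013) and Berta et al. (2024). Step 2 of Proposition 3 is a version of it. The random code in Appendix C is a soft-covering argument (Wyner, 1975), and Lemma 10 is the usual second-moment bound (Ingster & Suslina, 2003).

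## 8 Conclusion

On shared i.i.d. binary items with $\delta\le1/4$, the best competitive ratio for certifying a ranking has order $\sqrt{\log(M/\delta)/\log(1/\delta)}$. Sample splitting with McNemar's test attains it.

Our constants are not optimised, and at ten or twenty models they do not improve the ratios measured by Anonymous (2026). The hard family is synthetic. Cost is counted in items, and we make no claim about model calls.

## A PROOF OF LEMMA 2

Drop the subscript $e$. Put $a=\Delta/s\in(0,1]$ and $V=D-aD^2/2$. Then

$$\mathbb EV=\Delta/2,\qquad \mathbb EV^2=s(1-3a^2/4)\le s,\qquad |aV/4|\le1 .$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-aV/4}\le1-\Delta^2/(16s)$.

We have $z\sqrt N\le aN/2+z^2/(2a)$. So $S\le z\sqrt N$ implies $\sum_iV_i\le z^2/(2a)$, and Markov's inequality gives the tail bound. In particular, testing every pair of $E$ at level $\delta$ shows that $n^*$ is finite.

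For the lower bound, apply data processing to $P$ and its tie tilt. By (2), (3) and (4),

$$n^*\Delta^2/s\ge\mathrm{kl}(1-\delta\|\delta)\ge h(\delta)\ge\lambda/10. \qquad\square$$

## B PROOF OF THEOREM 6

The stage levels sum to less than $\delta$, which gives validity.

A sequential certificate that succeeds under $P$ must draw an item with probability at least $1-2\delta$, so $\tau^*\ge1/2$. Take one with $\mathbb E_P\tau\le2\tau^*$. Cut it off, with empty output, after $\ell=\lceil16\tau^*\rceil\ge8$ items. By Markov's inequality, the resulting rule meets the conditions of Proposition 3 with $\beta=3/8$. Note that $h(3/8)>0.03$.

Consider a stage $j$, with $n=2^j$ and $z^2=2\log(2j^2/\delta)$, such that

$$2^j\ge100\,\ell\,\big(\kappa+(\log j)/\lambda\big). \tag{11}$$

Suppose $q>1/8$. The left side of (5) is then at most $(\log 8)/100<0.03$. We also have $\log(8K)\le2\kappa^2\lambda$ and $z^2+1\le4(\lambda+\log j)$. So the left side of (6) is at most $0.0016\lambda+0.08\lambda<h(\delta)$. This contradicts Proposition 3. Hence $q\le1/8$, and the stage stops with probability at least $3/4$.

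For a large absolute $C_1$, condition (11) holds whenever $2^j\ge C_1\ell(\kappa+(\log\log\ell)/\lambda)$. If $2^j\le\ell^2$, this follows from $\log j\le\log\log\ell+1.1$. Otherwise it follows from $2^j/\ell\ge2^{j/2}\ge200\log j$.

Let $j_0$ be the first stage above this threshold. Then

$$\mathbb E_P\tau\le\sum_{j\le j_0}2^{j+1}+\sum_{i\ge1}4^{-i}2^{j_0+i+1}\le6\cdot2^{j_0},$$

which is the stated bound. The rule stops almost surely, so by validity its output is the true ranking with probability at least $1-\delta$. □

## C PROOF OF THEOREM 7

**The family.** Put $k=\lfloor M/2\rfloor\ge256$ and $d=\lceil16\log k\rceil$. Fix $\varepsilon\le1/(4k)$, small enough that $288k^2\log(2k/\delta)\le\lambda/\varepsilon^2$. Put $n_1=\lceil(\log k)/\varepsilon^2\rceil$.

Block $r\le k$ holds models $2r-1$ and $2r$, and it has a codeword $w^r\in\{\pm1\}^d$ chosen below. If $M$ is odd, the last model is always wrong. Write $B_r=Y_{2r-1}-Y_{2r}$. A value $B_r=\pm1$ determines both scores in the block.

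For $v\in\{\pm1\}^d\cup\{0\}$, the law $P_v$ draws one of three kinds of item, each with probability $1/3$.

- *Probe.* Draw $i$ uniformly from $\{1,\dots,d\}$ and a sign $a$ with mean $\varepsilon v_i$. Set $B_r=-a\,w^r_i$ for every $r$.
- *Offset.* Draw a sign $a$ with mean $3\varepsilon/4$. Set $B_r=a$ for every $r$.
- *Grade.* Draw $U$ uniformly from $\{1,\dots,k\}$. Both models of block $r$ are right if $r\le U$, and both are wrong otherwise.

The gap inside block $r$ is

$$\mathbb E_{P_v}B_r=\frac\varepsilon3\Big(\frac34-\frac{\langle v,w^r\rangle}{d}\Big). \tag{12}$$

Its absolute value is at most $7\varepsilon/12$. The average accuracies of consecutive blocks differ by $1/(3k)$. So every adjacent gap that is not inside a block is at least $1/(6k)$.

Define

$$\mathcal V=\{v\in\{\pm1\}^d:\langle v,w^r\rangle\le d/2\text{ for all }r\},\qquad \mathcal P=\{P_v:v\in\mathcal V\}.$$

On $\mathcal P$ the gaps (12) are at least $\varepsilon/12$, so the ranking is $1,2,\dots,M$. Under $P_{w^r}$, block $r$ has gap $-\varepsilon/12$. For any codewords, Hoeffding's inequality shows that $\mathcal V$ omits at most a fraction $ke^{-d/8}\le1/k$ of the cube.

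**Proof of (a).** We use the theorem of Diakonikolas et al. (2018). For any known law on $m$ symbols, $C(\sqrt{m\log(1/\gamma)}+\log(1/\gamma))/\eta^2$ samples suffice to test it against all laws at $\ell_1$ distance at least $\eta$, with both errors at most $\gamma$.

Fix $v\in\mathcal V$. Label a probe by $(i,a)$, an offset by $a$, and all grade items by one common symbol. Given an observed score vector in the support of $P_v$, draw a label from its conditional law under $P_v$. Give any other score vector the label $\bot$. This maps each item law $Q$ to a law $\tilde Q$ on $2d+4$ symbols.

Every label other than $\bot$ determines all the $B_r$, and $\tilde P_v(\bot)=0$. Hence

$$|\mathbb E_QB_r-\mathbb E_{P_v}B_r|\le\|\tilde Q-\tilde P_v\|_1 .$$

Output the order $1,\dots,M$ if two checks succeed.

1. The identity test accepts $\tilde P_v$, with $\eta=\varepsilon/12$ and $\gamma=\delta/2$.
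2. Every adjacent pair that is not inside a block has sample gap at least $1/(12k)$.

With at least $\lambda/\varepsilon^2$ items, Hoeffding's inequality bounds each error in the second check by $\delta/(2k)$. There are at most $k$ such pairs.

If the order has an inversion under $Q$, some adjacent gap is negative, and the corresponding check succeeds with probability at most $\delta/2$. Under $P_v$, both checks succeed with probability at least $1-\delta$. Therefore

$$n^*(P_v)\le C(\sqrt{d\lambda}+\lambda)/\varepsilon^2\le C\lambda\kappa/\varepsilon^2 .$$

Since $M\ge1/\delta$, we have $\lambda\kappa^2\le2\log M\le4\log k$. This proves (a).

**Choosing the code.** The hidden draws (the kind of item, $i$, $a$ and $U$) have a law that does not depend on the code. Let $\Lambda_v$ be the likelihood ratio of $n_1$ such draws under $v$, relative to $v=0$. For $v\in\{\pm1\}^d$,

$$\mathbb E_0\Lambda_v^2=(1+\varepsilon^2/3)^{n_1}\le\sqrt k .$$

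Let $\bar\Lambda$ be the average of $\Lambda_v$ over the cube. For independent uniform codewords,

$$\mathbb E_w\,\mathbb E_0\Big(\frac1k\sum_r\Lambda_{w^r}-\bar\Lambda\Big)^2\le k^{-1/2}.$$

Fix a code for which the inner expectation is at most $k^{-1/2}$. The two mixtures are then within $k^{-1/4}/2$ in total variation. The scores are functions of the hidden draws, so every $[0,1]$-valued function $\varphi$ of $n_1$ items satisfies

$$\Big(1-\frac1k\Big)\min_{v\in\mathcal V}P_v^{n_1}\varphi\le\max_rP_{w^r}^{n_1}\varphi+\frac12k^{-1/4}. \tag{13}$$

**Proof of (b).** Let $\varphi$ be the probability of proving the ranking. By validity the right side of (13) is at most $1/4+1/8$. So the minimum is below $1/2$.

**Proof of (c).** Apply (b) to the sequential certificate cut off at $n_1$ items. Under the resulting $P$, it succeeds with probability at least $3/4$ overall and below $1/2$ within $n_1$ items. Hence $\tau>n_1$ with probability at least $1/4$.

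**Proof of (d).** Let $\varphi$ indicate that the sample means are weakly decreasing. Under $P_{w^r}$ this needs a nonnegative sum in block $r$. By Hoeffding's inequality, that has probability at most $e^{-n_1\varepsilon^2/288}\le k^{-1/288}$. Now apply (13). □

## D PROOFS FOR SECTION 6

**Lemma 10 (Orthogonal alternatives).** *Let $Q_1,\dots,Q_k$ have densities $1+u_r$ with respect to $Q_0$. Suppose $\mathbb E_0u_ru_{r'}=0$ for $r\ne r'$, and $\mathbb E_0u_r^2\le x_r$. If a $[0,1]$-valued $\phi$ has $Q_0^n\phi\le\delta$ and $Q_r^n\phi\ge1-\delta$ for all $r$, then*

$$\sum_re^{-nx_r}\le3\delta\le\delta^{1/5}.$$

*Proof.* Mix the $Q_r^n$ with weights $\pi_r\propto e^{-nx_r}$. By orthogonality, the $\chi^2$ divergence of the mixture from $Q_0^n$ is at most $\sum_r\pi_r^2e^{nx_r}=1/\sum_re^{-nx_r}$. By Cauchy–Schwarz it is at least $(1-2\delta)^2/(\delta(1-\delta))\ge1/(3\delta)$. Finally, $3\delta^{4/5}\le1$ for $\delta\le1/4$. □

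**Proof of Theorem 9.** Fix $r$, and put $p_\pm(Z)=\mathbb P(D_r=\pm1\mid Z)$ and $p_+=\mathbb Ep_+(Z)$. Define $Q_r$ on $(Z,Y)$ as follows. When $D_r=1$, exchange the two scores with probability $\alpha=\Delta_r/(2p_+)\le1/2$. This makes the gap zero.

By conditional independence, $Q_r$ has density $1+u_r$, where

$$u_r=-\alpha\,\mathbf 1\{D_r=1\}+\alpha\frac{p_+(Z)}{p_-(Z)}\mathbf 1\{D_r=-1\}.$$

Thus $\mathbb E[u_r\mid Z]=0$. A positive gap forces $A\ge1$ and $p_+\ge s_r/2$, so

$$\mathbb Eu_r^2\le\alpha^2(1+A)p_+\le A\Delta_r^2/s_r .$$

Pairs with no model in common have $u_r$ that are independent given $Z$, hence orthogonal.

Apply Lemma 10 with $n=n^*(P)$, taking $\phi$ to be the probability of not proving the ranking. Do this once for odd $r$ and once for even $r$. Raising each bound to the tenth power and adding gives

$$\sum_r\exp\big(-10A\,n^*\Delta_r^2/s_r\big)\le2\delta^2\le\delta .$$

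Hence $T\le10A\,n^*$.

For the upper bound, let each half have $n\ge32T$ items, and put $x_r=\Delta_r^2/s_r$. Call an adjacent pair *good* if

$$S_r>\frac{\Delta_r}{2s_r}N_r+\frac{\lambda s_r}{\Delta_r}.$$

A good pair satisfies (1) at level $\delta$. The certificate of §4.1 also tests non-adjacent pairs, so we treat all pairs together.

A pair $e$ spanning an interval $I$ of adjacent pairs has $\Delta_e=\sum_{r\in I}\Delta_r$ and $s_e\le\sum_{r\in I}s_r$. Its sample statistics satisfy $S_e=\sum_{r\in I}S_r$ and $N_e\le\sum_{r\in I}N_r$. If every adjacent pair is good, then

$$S_e>\sqrt{2\lambda}\sum_{r\in I}\sqrt{N_r}\ge\sqrt{2\lambda N_e},$$

so every pair satisfies (1).

The calculation in Appendix A, with $z^2=2\lambda$, bounds the probability that some adjacent pair is not good by

$$\delta^{-1/4}\sum_re^{-2Tx_r}\le\delta^{7/4}\le\delta/2 .$$

The proof of Theorem 5 now gives $n_{\rm PV}\le2\lceil32T\rceil\le64T+2$. □

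**Proof of Proposition 8, upper bounds.** Apply both parts of Lemma 2 with $z^2=2\log(K/\delta)$. If $n\ge200\,n^*(P,E)\log(K/\delta)/\lambda$, then with probability at least $1-\delta$ all pairs of $E$ pass at $\delta/K$. They then pass at $\delta/(M-1)$ as well. Since $\log(K/\delta)\le2\kappa^2\lambda$, the upper bounds in (a) and (b) follow.

Below, $k=\lfloor M/2\rfloor$, and the blocks and the differences $B_r$ are as in Appendix C. We use $\log k+\lambda/5\ge c\kappa^2\lambda$.

**Lower bound in (a).** Under $Q_0$, let the $B_r$ be independent fair signs. Under $Q_r$, change the mean of $B_r$ to $\varepsilon$. By Lemma 2, the claim $\{(2r-1,2r)\}$ has requirement at most $\lceil20\lambda/\varepsilon^2\rceil$ under $Q_r$.

Let $n$ be the largest cost of a given certificate over these $k$ instances. Let $\phi$ be the probability that it outputs at least one pair $(2r-1,2r)$. Giving every $B_r$ a vanishing negative mean shows that $Q_0^n\phi\le\delta$. Lemma 10 with $u_r=\varepsilon B_r$ then gives $n\ge(\log k+\lambda/5)/\varepsilon^2$.

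**Lower bound in (b).** Take independent scores. Fix distinct accuracies in $(0,1)$ for models $2,\dots,M$, and let model 1 lead the best of them by $\varepsilon\to0$. Let $s$ be the disagreement rate of this top pair. For small $\varepsilon$, Lemma 2 gives $n^*\le\lceil32\lambda s/\varepsilon^2\rceil$.

Let $\zeta$ be the upper $\delta/(M-1)$ quantile of the standard normal law. At $\lfloor\zeta^2s/\varepsilon^2\rfloor$ items, the central limit theorem shows that the top pair passes at $\delta/(M-1)$ with probability tending to $1/2$. The cost of the ranking certificate therefore exceeds this budget. Finally, $\zeta^2\ge c\log((M-1)/\delta)\ge c'\kappa^2\lambda$.

**Proof of (c).** With probability $1/2$, draw a grade item as in Appendix C. Otherwise draw a sign $W$ with mean $\varepsilon$, and score the models independently given $W$. The first model of each block is right with probability $\frac12+\frac W4$, and the second with probability $\frac12-\frac W4$.

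Each block has gap $\Delta=\varepsilon/4$ and disagreement rate $s=5/16$. For $r\ne1$ we have $\mathbb EB_1B_r=1/8$. For small $\varepsilon$, all other adjacent gaps are at least $1/(4k)$.

The $k$ blocks satisfy the conditions of the exchange construction above, with $A=9$. Lemma 10 therefore gives $n^*\ge c\kappa^2\lambda/\varepsilon^2$.

The tie tilt of block $r$ has density $1-(\Delta/s)B_r+O(\varepsilon^2)$. It lowers the mean of $B_1$ to $3\Delta/5+O(\varepsilon^2)$ if $r\ne1$, and to zero if $r=1$. So one threshold on the sample mean of $B_1$ separates $P$ from all these tilts, with both errors at most $\delta/2$, from $C\lambda/\varepsilon^2$ items.

Thresholds on the remaining adjacent gaps separate $P$ from the remaining tilts, with total error at most $\delta/2$, using a number of items that does not depend on $\varepsilon$. For small $\varepsilon$, one event on $C\lambda/\varepsilon^2$ items thus has probability at least $1-\delta$ under $P$ and at most $\delta$ under every mixture of tie tilts. Hence $L(P)\le C\lambda/\varepsilon^2$. □
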